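\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{probstat}{Problem}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Settling Times in Continuous-Time Optimization Beyond Convexity: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero and Benosman constructed time-invariant flows that reach a minimizer at a time given exactly by the derivatives of the cost at the initial point. Their theorem requires strong convexity. We construct flows with the same property, globally and without knowledge of the optimal value, for three classes of costs: convex $C^2$ functions with a minimizer, Polyak--\L{}ojasiewicz functions with uniformly continuous Hessian, and nonconvex functions that are gradient dominated of order $q$ and have a Lipschitz $k$th derivative, where $q<k+1$. Minimizers may be degenerate and non-isolated. The last condition is sharp. For $q\geq k+1$ and a large enough Lipschitz constant, no time-invariant flow has a settling time determined by local information on the cost, even if all derivatives are available. As an example, we obtain exactly prescribed convergence on the Rosenbrock function from every initial point.
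\end{abstract}

\section{Introduction}
A continuous-time optimization algorithm is a differential equation or inclusion whose solutions approach a minimizer of a cost $f$. If its right-hand side is not Lipschitz, solutions may arrive in finite time. One can then ask for an upper bound on the arrival time or, more ambitiously, for its exact value. If the exact value can be computed at the initial point, a constant gain makes the algorithm terminate at any chosen instant.

Finite-time convergence of normalized gradient flows was established by \citet{Cortes}. \citet[Theorem~1]{RB19} obtained exact settling times for Newton-like flows by using a norm of $\nabla f$ as a Lyapunov function. They assume that $f$ is $C^2$ and strongly convex near the minimizer, and their result is global if strong convexity is global. Under weaker hypotheses, the usual guarantees are upper bounds. See \citet{RB20} for gradient dominated costs, and \citet{GP} and \citet{Budhraja} for bounds independent of the initial point under the Polyak--\L{}ojasiewicz (PL) inequality. The Newton flow of \citet{GP} requires an invertible Hessian. More recently, \citet{Garg} studied rescalings of asymptotically stable systems, and \citet{Zhou} and \citet{Shi} proved finite-time convergence of flows with momentum.

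Additional resources give other ways to control the arrival time. If the optimal value $f^\star$ is known, one can impose a scalar differential equation on $f-f^\star$. This is the idea of terminal attractor algorithms \citep{Bianchini,Betti}. If a clock is available, one can use time-varying gains \citep{Aal}. For convex programs, \citet{Wu} enlarge the state to a homogeneous complementarity system and apply a Newton flow whose residual decays by an explicit law. We stay in the setting of \citet{RB19}, where the state is $x$ alone, the system is time-invariant, and $f^\star$ is unknown.

Our construction uses the regularized Taylor models of higher-order optimization \citep{NP,Birgin}. Their minimum value is the tensor envelope of \citet{KA}, who use it as a Lyapunov function for discrete iterations. The inequality $q<k+1$ is known in that literature as a condition for superlinear convergence under uniform convexity \citep{DN,Welzel}. For PL functions, we use a quantitative form of the alignment between gradient and Hessian described by \citet{Rebjock}.

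\subsection*{Statement of Contribution}
Theorem~\ref{thm:main} extends exactly prescribed settling times from strongly convex costs to convex costs and to nonconvex gradient dominated costs of any order. Second derivatives suffice in the convex and PL cases. Theorem~\ref{thm:no} shows that the smoothness we require under gradient dominance is necessary, and that degenerate minima force the use of higher derivatives. To our knowledge, these are the first exact settling times for these nonconvex classes in this setting, and the first impossibility results for the problem.

\section{Exact Settling Times via Lyapunov Equalities}
Let $f:\R^n\to\R$ and let $\mathcal D\subseteq\R^n$ be open. Throughout, we write
\[
g=\nabla f,\qquad H=\nabla^2f,\qquad X=\{x\in\mathcal D:g(x)=0\},\qquad \Omega=\mathcal D\setminus X.
\]
Norms are Euclidean for vectors and induced for tensors. Under each of our assumptions, $X$ is the set of minimizers of $f$ in $\mathcal D$. We consider Filippov solutions of $\dot x=F(x)$ in $\Omega$ (Appendix~\ref{app:fil}), so a solution is followed until it reaches $X$.

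\begin{definition}\label{def:pred}
A class $\mathcal F$ of costs on $\mathcal D=\R^n$ has \emph{predictable settling times} if each $f\in\mathcal F$ can be assigned a measurable, locally essentially bounded field $F_f:\Omega\to\R^n$ and a function $T_f:\Omega\to(0,\infty)$ such that:
\begin{enumerate}
\item[(P1)] every maximal Filippov solution of $\dot x=F_f(x)$ from $x_0\in\Omega$ is defined on $[0,T_f(x_0))$ and converges to a minimizer as $t\to T_f(x_0)$;
\item[(P2)] $T_f(x)=T_{\tilde f}(x)$ whenever $f,\tilde f\in\mathcal F$ coincide near a non-stationary point $x$.
\end{enumerate}
\end{definition}

The first flow of \citet{RB19} shows that strongly convex $C^2$ costs form such a class, with $T_f=\|g\|^{2-p}/(c(2-p))$ for parameters $c>0$ and $p\in[1,2)$.

\begin{probstat}
Determine which convex and gradient dominated classes have predictable settling times, and construct the corresponding flows from finitely many derivatives of $f$.
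\end{probstat}

Fix a continuous $\beta:(0,\infty)\to(0,\infty)$ with $\int_0^1dv/\beta(v)<\infty$. We seek a locally computable function $V\geq0$ that vanishes exactly on $X$, and a flow along which $\dot V=-\beta(V)$. The two natural candidates fail. The gap $f-f^\star$ is not locally computable, and $\|g\|^2$ can stall or increase along the gradient flow. We will estimate the gap by a Taylor model, saturate the estimate where it is unreliable, and multiply it by $e^f$ to keep it strictly decreasing.

\section{A Family of Optimization Flows with Exact Settling Times}
Fix an integer $k\geq1$ and constants $M,\varepsilon>0$. Define
\begin{gather*}
m(x,y)=\sum_{j=0}^k\frac{D^jf(x)[y-x]^j}{j!}+\frac{M\|y-x\|^{k+1}}{(k+1)!},\\
Y(x)=\argmin_{y\in\R^n}m(x,y),\qquad \Delta(x)=f(x)-\min_{y\in\R^n}m(x,y).
\end{gather*}
With $\phi(u)=\int_0^u\max\{1-v/\varepsilon,0\}\,dv$, our Lyapunov function is
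\begin{equation}\label{eq:V}
V(x)=e^{f(x)}\phi(\Delta(x)).
\end{equation}
For $x\in\Omega$, with $f,g,\Delta$ evaluated at $x$, set
\begin{equation}\label{eq:w}
w(x,y)=e^{f}\Big[\phi(\Delta)\|g\|^2+\phi'(\Delta)\,g^\top\big(g-\nabla_xm(x,y)\big)\Big],
\qquad W(x)=\min_{y\in Y(x)}w(x,y).
\end{equation}
The proposed flow, which may be discontinuous, is
\begin{equation}\label{eq:flow}
\dot x=-\frac{\beta(V(x))}{W(x)}\,\nabla f(x).
\end{equation}
It uses derivatives of order at most $k+1$. For $k=1$ we have $Y(x)=\{x-g/M\}$, and therefore
\begin{equation}\label{eq:k1}
\Delta=\frac{\|g\|^2}{2M},\qquad g-\nabla_xm=\frac{Hg}{M},\qquad
W=e^f\Big[\phi(\Delta)\|g\|^2+\phi'(\Delta)\frac{g^\top Hg}{M}\Big].
\end{equation}
In this case the flow needs one Hessian--vector product and no matrix inversion.

\begin{assumption}[Convexity]\label{a:cvx}
The cost has a stationary point $x^\star$, the set $\mathcal D$ is $\R^n$ or an open ball centered at $x^\star$, and $f$ is $C^2$ and convex on $\mathcal D$.
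\end{assumption}

\begin{assumption}[Gradient dominance of order $q$]\label{a:gd}
The gradient is locally Lipschitz, $f^\star=\inf f$ is finite, and $\mathcal D=\{f<\bar f\}$ for some $\bar f\in(f^\star,\infty]$. There are $q\geq2$ and $\mu,\delta>0$ such that
\[
\|g(x)\|\geq\mu\min\{f(x)-f^\star,\delta\}^{1-1/q}\qquad(x\in\mathcal D).
\]
\end{assumption}

\begin{assumption}[Smoothness of order $k$]\label{a:sm}
The cost is $C^k$ on $\R^n$ and $C^{k+1}$ on $\Omega$, and $D^kf$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

The PL inequality implies the inequality in Assumption~\ref{a:gd} with $q=2$. We write $R(u)=(q/\mu)u^{1/q}$.

\begin{theorem}\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:cvx} holds, $k=1$, and $M,\varepsilon>0$ are arbitrary.
\item[(b)] Assumption~\ref{a:gd} holds with $q=2$, $f$ is $C^2$, and $\rho>0$ is such that $\|H(x)-H(z)\|\leq\mu^2/4$ whenever $z\in X$ and $\|x-z\|\leq\rho$. The parameters satisfy
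\[
k=1,\qquad 2M\varepsilon\leq\min\{\mu^2\delta,\ \mu^4\rho^2/4\}.
\]
\item[(c)] Assumptions~\ref{a:gd} and~\ref{a:sm} hold with $q<k+1$. The parameters satisfy
\[
M\geq2L,\qquad 2\varepsilon\leq\delta,\qquad 9M\,R(2\varepsilon)^{k+1}\leq2\varepsilon.
\]
\end{enumerate}
Then \eqref{eq:flow} has a unique maximal Filippov solution from every $x_0\in\Omega$. The cost decreases strictly along it, and it converges to a point of $X$ at exactly the time
\begin{equation}\label{eq:time}
t^\star=\int_0^{V(x_0)}\frac{dv}{\beta(v)}.
\end{equation}
Every point of $X$ is Lyapunov stable. In cases (b) and (c), if $\beta(v)=cv^\alpha$ with $c>0$ and $1-1/q\leq\alpha<1$, the speed of the solution is bounded. It tends to zero on arrival if $\alpha>1-1/q$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

For $\beta(v)=cv^\alpha$, formula \eqref{eq:time} reads $t^\star=V(x_0)^{1-\alpha}/(c(1-\alpha))$, so any desired arrival time is obtained by solving for $c$. For $\beta(v)=c(v^\alpha+v^{2-\alpha})$, a standard choice in fixed-time stability, it reads $t^\star=\arctan(V(x_0)^{1-\alpha})/(c(1-\alpha))$, which is also bounded uniformly in $x_0$.

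The conditions on $\varepsilon$ in (b) and (c) hold for all small $\varepsilon$. Choosing the parameters requires only conservative bounds on the constants of the class, and \eqref{eq:time} remains exact however loose these bounds are. The radius $\rho$ exists if $H$ is uniformly continuous or $X$ is compact.

The hypothesis of \citet{RB19} implies (a) on a small ball. Under that hypothesis, our proof also gives bounded speed for $\beta(v)=cv^\alpha$ with $1/2\leq\alpha<1$. Indeed, for $k=1$, replacing \eqref{eq:V} by $V=\Delta$ and $W$ by $g^\top\nabla\Delta$ recovers their first flow with $r=0$ and $p=2\alpha$, up to the gain. Under convexity alone, the speed may be unbounded near $X$.

Case (c) covers every coercive real-analytic cost whose stationary points are all global minimizers, on any sublevel set with $\bar f<\infty$. To see this, recall that near each minimizer of an analytic function, $\|g\|\geq\mu(f-f^\star)^{1-1/q}$ for some $\mu>0$ and $q\geq2$ \citep{Loj}. Compactness then gives Assumption~\ref{a:gd}. Next, replace $f$ by $\zeta\circ f$, where $\zeta$ is smooth, nondecreasing, the identity on $(-\infty,\bar f]$, and constant on $[\bar f+1,\infty)$. This leaves the flow on $\mathcal D$ unchanged and gives Assumption~\ref{a:sm} for every $k$.

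We now turn to necessity. Let $\mathcal F(k,q,\mu,\delta,L)$ be the class of costs satisfying Assumptions~\ref{a:gd} and~\ref{a:sm} with $\mathcal D=\R^n$.

\begin{theorem}\label{thm:no}
Let $n\geq1$ and $\mu,\delta>0$.
\begin{enumerate}
\item[(i)] For each $k\geq1$ there is $C=C(n,k)$ such that $\mathcal F(k,q,\mu,\delta,L)$ does not have predictable settling times if $q\geq k+1$ and $L\geq C\mu^{k+1}\delta^{1-(k+1)/q}$.
\item[(ii)] Let $q\geq4$ be even. Let $\mathcal P$ be the class of polynomials of degree $q$ that are bounded below and satisfy $\|g\|\geq\mu(f-f^\star)^{1-1/q}$ on $\R^n$. No assignment satisfying (P1) on $\mathcal P$ has settling times of the form
\[
T_f(x)=\Theta\big(x,f(x),Df(x),\dots,D^{q-2}f(x)\big),
\]
with $\Theta$ independent of $f$ and locally Lipschitz on the set where its gradient argument is nonzero.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:no}.
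\end{proof}

Theorems~\ref{thm:main}(c) and~\ref{thm:no}(i) together show that, in every dimension,
\[
\mathcal F(k,q,\mu,\delta,L)\text{ has predictable settling times for all }\mu,\delta,L>0
\quad\Longleftrightarrow\quad q<k+1.
\]
Part (i) assumes no regularity of $T_f$ and allows $F_f$ to depend on $f$ in any way. Taking $q=2$, a Lipschitz bound on the Hessian makes the PL class predictable, whereas a Lipschitz bound on the gradient in general does not. On $\mathcal P$, Theorem~\ref{thm:main}(c) with $k=q$ gives a locally Lipschitz formula in the derivatives of order at most $q$. By part (ii), this order is within one of the least possible.

\section{Example: Rosenbrock Function}
Consider the test problem of \citet{RB19}, $f(x)=(a-x_1)^2+b(x_2-x_1^2)^2$ with $b>0$. With $v=(-2x_1,1)^\top$, we have
\begin{equation}\label{eq:ros}
g_2=2b(x_2-x_1^2),\qquad g_1=2x_1(1-g_2)-2a,\qquad H=2(1-g_2)e_1e_1^\top+2b\,vv^\top.
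\end{equation}
Take $k=1$, $M=1/2$ and $\varepsilon=1$, so that $\Delta=\|g\|^2$. By \eqref{eq:ros}, $H\succeq0$ wherever $\Delta<\varepsilon$. Since $f$ is coercive and $(a,a^2)$ is its only stationary point, all gradient trajectories converge to that point. Lemma~\ref{lem:clock} in Appendix~\ref{app:clock} therefore applies. For all $a\in\R$, $b>0$ and $x_0\neq(a,a^2)$, the flow \eqref{eq:flow} reaches $(a,a^2)$ at exactly the time \eqref{eq:time}.

By contrast, the local guarantee for the flow $\dot x=-cH^{-1}g/\|g\|$ tested in that paper cannot be made global. Along this flow, $g$ moves straight toward the origin at speed $c$. If $g_2(x_0)>1$, then $g$ approaches $(g_1(x_0)/g_2(x_0),1)$ before the nominal settling time. Hence $x_1=(g_1+2a)/(2(1-g_2))$ diverges unless $g_1(x_0)=-2a\,g_2(x_0)$. That flow thus escapes to infinity from almost every point of the region $x_2>x_1^2+1/(2b)$.

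\section{Conclusions and Future Work}
Exactly prescribed settling times require neither convexity nor knowledge of the optimal value. For gradient dominated classes, they are available for all values of the class constants precisely when $q<k+1$.

These results concern continuous time and make no claim about iteration complexity. In particular, case (c) requires global minimization of a Taylor model, which can be expensive. We leave open whether derivatives of order $q-1$ suffice for the formula in Theorem~\ref{thm:no}(ii), and what the best constant in Theorem~\ref{thm:no}(i) is.

\begin{thebibliography}{99}\small
\bibitem[Abdel Aal et al.(2025)]{Aal} O.~F. Abdel Aal, N.~S. Ozbek, J.~Viola, and Y.~Chen. Controlled optimization with a prescribed finite-time convergence using a time varying feedback gradient flow. arXiv:2503.13910, 2025.
\bibitem[Betti et al.(2026)]{Betti} A.~Betti, M.~Gori, S.~Melacci, and J.~Zhao. Least-time gradient flow. arXiv:2610.01426, 2026.
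\bibitem[Bianchini et al.(1997)]{Bianchini} M.~Bianchini, S.~Fanelli, M.~Gori, and M.~Maggini. Terminal attractor algorithms: a critical analysis. \emph{Neurocomputing} 15, 1997.
\bibitem[Birgin et al.(2017)]{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163, 2017.
\bibitem[Budhraja et al.(2021)]{Budhraja} P.~Budhraja, M.~Baranwal, K.~Garg, and A.~Hota. Breaking the convergence barrier: optimization via fixed-time convergent flows. arXiv:2112.01363, 2021.
\bibitem[Cort\'es(2006)]{Cortes} J.~Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica} 42, 2006.
\bibitem[Doikov and Nesterov(2019)]{DN} N.~Doikov and Yu.~Nesterov. Local convergence of tensor methods. arXiv:1912.02516, 2019.
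\bibitem[Filippov(1988)]{Filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem[Garg(2026)]{Garg} K.~Garg. Equivalence of finite- and fixed-time stability to asymptotic stability. arXiv:2603.22802, 2026.
\bibitem[Garg and Panagou(2021)]{GP} K.~Garg and D.~Panagou. Fixed-time stable gradient flows: applications to continuous-time optimization. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem[Kabgani and Ahookhosh(2026)]{KA} A.~Kabgani and M.~Ahookhosh. Tensor envelopes in the nonconvex setting. arXiv:2610.04610, 2026.
\bibitem[\L{}ojasiewicz(1963)]{Loj} S.~\L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.
\bibitem[Nesterov and Polyak(2006)]{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
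\bibitem[Rebjock and Boumal(2023)]{Rebjock} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
\bibitem[Romero and Benosman(2019)]{RB19} O.~Romero and M.~Benosman. Finite-time convergence of continuous-time optimization algorithms via differential inclusions. arXiv:1912.08342, 2019.
\bibitem[Romero and Benosman(2020)]{RB20} O.~Romero and M.~Benosman. Finite-time convergence in continuous-time optimization. \emph{ICML}, PMLR 119, 2020.
\bibitem[Shi(2026)]{Shi} X.~Shi. Finite-time stabilization of inertial optimization dynamics via nonlinear feedback. arXiv:2612.00819, 2026.
\bibitem[Welzel et al.(2025)]{Welzel} K.~Welzel, Y.~Liu, R.~A. Hauser, and C.~Cartis. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643, 2025.
\bibitem[Wu et al.(2025)]{Wu} L.~Wu, A.~Adegbege, Y.~Song, and R.~D. Braatz. Arbitrarily small execution-time certificate: what was missed in analog optimization. arXiv:2505.10366, 2025.
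\bibitem[Zhou et al.(2026)]{Zhou} Y.~Zhou, M.~Li, and M.~Nagahara. Finite-time optimization via scaled gradient-momentum flows. arXiv:2604.12751, 2026.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Filippov Solutions}\label{app:fil}
Let $F$ be measurable and locally essentially bounded on an open set $\Omega$. A \emph{Filippov solution} of $\dot x=F(x)$ is a locally absolutely continuous curve $x:[0,\tau)\to\Omega$ with $\dot x(t)\in\mathcal K[F](x(t))$ for a.e.\ $t$, where
\[
\mathcal K[F](x)=\bigcap_{r>0}\ \bigcap_{N\text{ null}}\overline{\operatorname{co}}\,F\big((B_r(x)\cap\Omega)\setminus N\big).
\]
It is \emph{maximal} if it has no proper extension in $\Omega$. We use the following standard facts \citep{Filippov}. A maximal solution exists from each point of $\Omega$. A maximal solution with $\tau<\infty$ cannot remain in a compact subset of $\Omega$. If $F$ is locally bounded, $\mathcal K[F](x)$ lies in the convex hull of the limits of $F(x_i)$ along sequences $x_i\to x$.

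\section{Exact Settling Times for Differential Inclusions}\label{app:clock}
A solution may spend positive time in a null set on which $V$ is not differentiable. An identity valid for almost every $x$ is therefore insufficient, and we argue along each solution. A \emph{gradient trajectory} is a solution of $\gamma'(s)=-g(\gamma(s))$.

\begin{lemma}\label{lem:clock}
Let $f$ be $C^k$ on $\mathcal D$ and $C^{k+1}$ on $\Omega$. Suppose that:
\begin{enumerate}
\item[(H1)] $g(x)^\top(g(x)-\nabla_xm(x,y))\geq0$ whenever $x\in\Omega$, $\Delta(x)<\varepsilon$ and $y\in Y(x)$;
\item[(H2)] $\Delta=0$ on $X$;
\item[(H3)] every gradient trajectory starting in $\Omega$ exists and stays in $\Omega$ for all $s\geq0$, and converges to a point of $X$.
\end{enumerate}
Then the right-hand side $F$ of \eqref{eq:flow} is measurable and locally bounded on $\Omega$. The maximal Filippov solution from $x_0\in\Omega$ is unique. It is an increasing reparametrization of the whole gradient trajectory from $x_0$, and it is defined on $[0,t^\star)$ with $t^\star$ given by \eqref{eq:time}.
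\end{lemma}

\begin{proof}
The model $m$ is continuous, and it is coercive in $y$ locally uniformly in $x$. Hence $Y$ has nonempty compact values, is locally bounded, and has a closed graph. Also, $E(x)=\min_ym(x,y)$ is continuous on $\mathcal D$. Since $\nabla_xm$ is continuous on $\Omega\times\R^n$, the functions $E$ and $V$ are locally Lipschitz on $\Omega$. From $m(x,x)=f(x)$ and $\nabla_ym(x,x)=g(x)$, we get $\Delta>0$ and $V>0$ on $\Omega$.

Let $\overline W(x)=\max_{y\in Y(x)}w(x,y)$. The properties of $Y$ make $W$ lower semicontinuous and $\overline W$ upper semicontinuous. Since $\phi'\geq0$ and $\phi'$ vanishes on $[\varepsilon,\infty)$, (H1) gives $W\geq V\|g\|^2>0$. Thus $F$ is measurable and locally bounded. As $x_i\to x$, all limit points of $W(x_i)$ lie in $[W(x),\overline W(x)]$, so
\begin{equation}\label{eq:K}
\mathcal K[F](x)\subseteq\Big\{-\lambda g(x):\ \frac{\beta(V(x))}{\overline W(x)}\leq\lambda\leq\frac{\beta(V(x))}{W(x)}\Big\}.
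\end{equation}

Let $x:[0,\tau)\to\Omega$ be a maximal solution from $x_0$. By \eqref{eq:K}, $\dot x=-\lambda(t)g(x)$ a.e., with $\lambda$ measurable, positive and locally bounded. Since $g$ is locally Lipschitz on $\Omega$, Gr\"onwall's inequality gives $x(t)=\gamma(s(t))$, where $s(t)=\int_0^t\lambda$ and $\gamma$ is the gradient trajectory from $x_0$.

For a.e.\ $t>0$, the inclusion holds and both $x$ and $E\circ x$ are differentiable at $t$. Fix such a $t$ and any $y\in Y(x(t))$. The function $t'\mapsto m(x(t'),y)-E(x(t'))$ is nonnegative and vanishes at $t$, so its derivative there is zero. The chain rule now gives
\[
\frac{d}{dt}V(x(t))=-\lambda(t)\,w(x(t),y)\qquad\text{for every }y\in Y(x(t)).
\]
The left side does not depend on $y$, so $W=\overline W$ at $x(t)$. Then \eqref{eq:K} forces $\lambda=\beta(V)/W$, and hence $\frac d{dt}V=-\beta(V)$. Integration yields
\begin{equation}\label{eq:remaining}
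\int_0^{V(x(t))}\frac{dv}{\beta(v)}=t^\star-t\qquad(0\leq t<\tau).
\end{equation}

In particular, $\tau\leq t^\star<\infty$. If $s$ were bounded, $x$ would remain in a compact subset of $\Omega$, contradicting maximality. Thus $s(t)\to\infty$, and by (H3) the solution converges to a point of $X$. By (H2) and continuity, $V(x(t))\to0$, so $\tau=t^\star$. Finally, \eqref{eq:remaining} shows that $V\circ\gamma$ is strictly decreasing. That equation therefore determines the point $x(t)$ on $\gamma$, which proves uniqueness.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with the classical length estimate of \L{}ojasiewicz.

\begin{lemma}\label{lem:length}
Assumption~\ref{a:gd} implies (H3), and each point of $X$ is a global minimizer. An arc of a gradient trajectory in $\mathcal D$ along which $f$ drops by $u\leq\delta$ has length at most $R(u)$. This includes arcs ending at the limit point.
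\end{lemma}
\begin{proof}
The claim about $X$ is immediate from the assumption. A trajectory starting in $\Omega$ stays in $\mathcal D$ because $f$ decreases. It cannot meet $X$ in finite time because $g$ is locally Lipschitz. Put $\psi(v)=\mu\min\{v,\delta\}^{1-1/q}$. Along the trajectory,
\[
(f-f^\star)'=-\|g\|^2\leq-\psi(f-f^\star)\|\gamma'\|.
\]
Since $\psi$ is nondecreasing, an arc on which the gap falls from $v_0+u$ to $v_0$ has length at most $\int_{v_0}^{v_0+u}dv/\psi\leq\int_0^udv/\psi$. The last integral is finite, and equals $R(u)$ for $u\leq\delta$. The trajectory thus has finite length, so it exists for all $s\geq0$ and converges. Its limit is stationary and lies in $\mathcal D$.
\end{proof}

We now verify the hypotheses of Lemma~\ref{lem:clock}. For $k=1$, by \eqref{eq:k1}, (H2) is automatic and (H1) says that $g^\top Hg\geq0$ wherever $\|g\|^2<2M\varepsilon$.

\paragraph{Case (a).}
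Convexity gives (H1). For each $z\in X$, it also gives
\[
\tfrac{d}{ds}\|\gamma-z\|^2=-2g(\gamma)^\top(\gamma-z)\leq0.
\]
Taking $z=x^\star$ shows that $\gamma$ stays in a compact subset of $\mathcal D$. By uniqueness it never meets $X$. Since $\int_0^\infty\|g(\gamma)\|^2ds<\infty$, it has a cluster point $z\in X$. The distance to this point is nonincreasing, so $\gamma\to z$. This proves (H3).

\paragraph{Case (b).}
Lemma~\ref{lem:length} gives (H3). Let $z\in X$, and let $v$ be a unit eigenvector of $H(z)\succeq0$ with eigenvalue $\lambda$. Expanding Assumption~\ref{a:gd} at $z+tv$ as $t\to0$ gives $\lambda^2\geq\mu^2\lambda/2$. Every nonzero eigenvalue of $H(z)$ is therefore at least $\mu^2/2$.

Let $x\in\Omega$ satisfy $\Delta(x)<\varepsilon$, and write $g=g(x)$. Then $\|g\|^2<\mu^2\delta$, so $f(x)-f^\star\leq\|g\|^2/\mu^2<\delta$. By Lemma~\ref{lem:length}, there is $z\in X$ with $\|x-z\|\leq2\|g\|/\mu^2\leq\rho$. Integrating the Hessian along the segment from $z$ to $x$ gives
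\[
\|g-H(z)(x-z)\|\leq\tfrac{\mu^2}{4}\|x-z\|\leq\tfrac12\|g\|.
\]
The projection of $g$ onto $\ker H(z)$ thus has norm at most $\|g\|/2$. Consequently,
\begin{equation}\label{eq:align}
g^\top H(x)g\geq\Big(\frac34\cdot\frac{\mu^2}2-\frac{\mu^2}4\Big)\|g\|^2=\frac{\mu^2}8\|g\|^2,
\end{equation}
which proves (H1).

\paragraph{Case (c).}
Again Lemma~\ref{lem:length} gives (H3). Write $h=y-x$. The Taylor remainder is at most $L\|h\|^{k+1}/(k+1)!$ in absolute value, and $M\geq2L$. Hence
\begin{equation}\label{eq:sandwich}
f(y)+\frac{M\|h\|^{k+1}}{2(k+1)!}\leq m(x,y)\leq f(y)+\frac{3M\|h\|^{k+1}}{2(k+1)!}.
\end{equation}
In particular $0\leq\Delta\leq f-f^\star$, which gives (H2). For $x\in\Omega$, the derivative of the Taylor sum with respect to $x$ telescopes, so that
\begin{equation}\label{eq:tele}
\nabla_xm(x,y)=\frac{D^{k+1}f(x)[h]^k-M\|h\|^{k-1}h}{k!},\qquad
\|\nabla_xm(x,y)\|\leq\tfrac32M\|h\|^k.
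\end{equation}

Fix $x\in\Omega$, and put $u=\min\{f(x)-f^\star,2\varepsilon\}$ and $r=R(u)$. Because $q<k+1$, the ratio $R(v)^{k+1}/v$ increases with $v$. The condition on $\varepsilon$ therefore gives $9Mr^{k+1}\leq u$. By Lemma~\ref{lem:length}, there is a point $z$ with $\|z-x\|\leq r$ and $f(z)=f(x)-u$. By \eqref{eq:sandwich},
\[
\Delta(x)\geq f(x)-m(x,z)\geq u-\tfrac32Mr^{k+1}\geq u/2.
\]
Suppose now that $\Delta(x)<\varepsilon$. Then $u<2\varepsilon$, so $u=f(x)-f^\star$ and $f(z)=f^\star$. For $y\in Y(x)$, combining $m(x,y)\leq m(x,z)$ and $f(y)\geq f^\star$ with \eqref{eq:sandwich} gives $\|h\|^{k+1}\leq3r^{k+1}$. Hence $\|h\|^k\leq3r^k$. Moreover, $\|g(x)\|\geq\mu u^{1-1/q}=qu/r$. By \eqref{eq:tele},
\begin{equation}\label{eq:half}
\|\nabla_xm(x,y)\|\leq\tfrac92Mr^k\leq\frac{u}{2r}\leq\tfrac12\|g(x)\|,
\end{equation}
which proves (H1).

\paragraph{Conclusion.}
In all three cases, Lemma~\ref{lem:clock} gives uniqueness, strict descent, convergence, and formula \eqref{eq:time}. In case (a), stability follows because the distance to each point of $X$ is nonincreasing. In cases (b) and (c), it follows because the whole trajectory has length at most $R(f(x_0)-f^\star)$ once $f(x_0)-f^\star\leq\delta$.

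It remains to estimate the speed for $\beta(v)=cv^\alpha$. As $F$ is locally bounded on $\Omega$, it suffices to work near the limit point. There $f$ is bounded and $\phi'(\Delta)\geq1/2$. In case (b), \eqref{eq:k1} and \eqref{eq:align} give
\[
W\geq \frac{e^f\mu^2\|g\|^2}{16M},\qquad V\leq\frac{e^f\|g\|^2}{2M},\qquad\text{so}\quad\|F\|=O(\|g\|^{2\alpha-1}).
\]
The same estimate holds in case (a) if $f$ is strongly convex, since strong convexity replaces \eqref{eq:align}. In case (c), \eqref{eq:half} gives $W\geq e^f\|g\|^2/4$, while $V\leq e^f(f-f^\star)$. Thus $\|F\|=O((f-f^\star)^{\alpha-1+1/q})$. These bounds prove the claims on the speed. \qed

\section{Proof of Theorem~\ref{thm:no}}\label{app:no}
We construct functions that look like members of the class near every point but have no stationary point. A local settling time would be defined for them too. We show that it would be smaller inside a ball than anywhere on its boundary, although it must decrease at unit rate along some path out of the ball.

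Fix an integer $d\geq2$. Fix also a smooth cutoff $\chi$ that equals $1$ on $\overline B_{1/2}(0)$ and has compact support in $B_1(0)$. For a function $f$ and $\ell>0$, write $S_\ell f(x)=\ell^df(x/\ell)$.

\begin{lemma}\label{lem:G}
For each unit vector $\nu$, there is $G\in C^\infty(\R^n)$ without stationary points that agrees on $\{\|x\|\geq1\}$ with a positively $d$-homogeneous function $\Gamma$. Moreover, $\Gamma(x)=\|x\|^d$ whenever $\nu^\top x\geq\|x\|/2$.
\end{lemma}
\begin{proof}
Choose a smooth, odd, nondecreasing function $\sigma$ with $\sigma'(0)>0$ and $\sigma=1$ on $[1/2,\infty)$. For $x\neq0$, put $\xi=\nu^\top x/\|x\|$ and $\Gamma(x)=\|x\|^d\sigma(\xi)$, and set $\Gamma(0)=0$. Then
\[
\partial_\nu\Gamma(x)=\|x\|^{d-1}\big[d\,\xi\sigma(\xi)+(1-\xi^2)\sigma'(\xi)\big]>0\qquad(x\neq0).
\]
Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,1/4]$ and $\eta=1$ on $[1/2,\infty)$. The $\nu$-derivative of $\eta(\|x\|)\Gamma(x)$ is $\eta'\xi\Gamma+\eta\,\partial_\nu\Gamma$. It is nonnegative everywhere and positive for $\|x\|\geq1/2$. Hence, for small $\kappa>0$, the function
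\[
G(x)=\eta(\|x\|)\Gamma(x)+\kappa\,\chi(x)\,\nu^\top x
\]
satisfies $\partial_\nu G>0$ everywhere.
\end{proof}

We fix $G$ for one direction $\nu$ and obtain the others by orthogonal changes of variable. Call $f$ \emph{$(\mu_0,L_0)$-admissible} if it has a unique minimizer, is smooth away from it, is $C^{d-1}$ with $L_0$-Lipschitz $D^{d-1}f$, and satisfies $\|\nabla f\|\geq\mu_0(f-f^\star)^{1-1/d}$ on $\R^n$. Orthogonal changes of variable and the scalings $S_\ell$ preserve this property with the same constants.

\begin{lemma}\label{lem:germ}
There are $\mu_0,L_0>0$, depending only on $n$ and $d$, such that $\|x\|^d$ is $(\mu_0,L_0)$-admissible and each $S_\ell G$ coincides near each point with a $(\mu_0,L_0)$-admissible function.
\end{lemma}
\begin{proof}
The function $\|x\|^d$ satisfies the gradient inequality with constant $d$. It is $C^{d-1}$ and its $d$th derivative is bounded off the origin, so it is admissible for some constants.

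Fix $z\in\R^n$. Since $\nabla G(z)\neq0$, there are $a\neq z$ and $b\in\R$ such that $Q(x)=b+\|x-a\|^d$ has the same value and gradient as $G$ at $z$. Put
\[
f(x)=Q(x)+\chi\big((x-z)/r\big)\,\big(G(x)-Q(x)\big).
\]
Then $f=G$ near $z$, $f=Q$ outside $B_r(z)$, and $\|\nabla f-\nabla Q\|=O(r)$ uniformly. For small $r$, the ball $\overline B_r(z)$ contains neither $a$ nor a stationary point of $f$. Thus $f$ is coercive with unique stationary point $a$, and $f^\star=b$. The ratio $\|\nabla f\|/(f-b)^{1-1/d}$ is continuous and positive on $\overline B_r(z)$, and equals $d$ at all other points except $a$. So $f$ is admissible for some constants.

Finitely many of the resulting neighborhoods cover $\overline B_2(0)$, which gives common constants for $\|z\|\leq2$. If $\|z\|>2$, put $\ell=\|z\|/2$. Near $z$ we have $G=\Gamma=S_\ell G$, and $\|z/\ell\|=2$, so scaling gives the same constants at $z$. Scaling once more gives the claim for every $S_\ell G$.
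\end{proof}

\paragraph{A sequence used in both parts.}
Suppose that $Q_0(x)=\lambda\|x\|^d$, with $\lambda>0$, has been assigned a field and a settling time satisfying (P1). Along one solution, choose points $z_j\to0$ with $0<\|z_j\|<1$ and $T_{Q_0}(z_j)\to0$. Pass to a subsequence such that $z_j/\|z_j\|$ converges to some $\nu$ and $\nu^\top z_j>\|z_j\|/2$ for all $j$. With $G$ chosen for this $\nu$, put $G_j=\lambda S_{\|z_j\|/2}G$. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:Gj}
\nabla G_j\neq0\text{ on }\R^n,\qquad G_j=\lambda\Gamma\text{ on }\{\|x\|>1/2\},\qquad G_j=Q_0\text{ near }z_j.
\end{equation}
Let $K$ denote the closed unit ball.

\paragraph{Proof of (i).}
Take $d=k+1$, $C=L_0/\mu_0^d$ and $\lambda=L/L_0$, and write $\mathcal F=\mathcal F(k,q,\mu,\delta,L)$. If $f$ is $\lambda$ times a $(\mu_0,L_0)$-admissible function, then $D^kf$ is $L$-Lipschitz. With $u=f-f^\star$, the hypotheses on $L$ and $q$ give
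\[
\|\nabla f\|\geq\mu_0\lambda^{1/d}u^{1-1/d}\geq\mu\,\delta^{1/d-1/q}u^{1-1/d}\geq\mu\min\{u,\delta\}^{1-1/q}.
\]
Hence $f\in\mathcal F$. In particular $Q_0\in\mathcal F$.

Suppose that $\mathcal F$ has predictable settling times, and form the sequence $G_j$. For $x\in\R^n$, define $\tau_j(x)=T_f(x)$, where $f\in\mathcal F$ coincides with $G_j$ near $x$. Such an $f$ exists by Lemma~\ref{lem:germ}, and (P2) makes the value independent of its choice. By \eqref{eq:Gj}, $\tau_j(z_j)\to0$, and the restriction of $\tau_j$ to $\partial K$ does not depend on $j$.

Fix $j$. By compactness, there are $r,A>0$ with the following property: for each $x\in K$, some $f\in\mathcal F$ equals $G_j$ on $B_{2r}(x)$ and has $\|F_f\|\leq A$ a.e.\ on that ball. The ball contains no minimizer of $f$, and Filippov solutions inside it have speed at most $A$. Put $\theta=r/A$. A maximal solution $y(\cdot)$ of $\dot y=F_f(y)$ from $x$ therefore lasts longer than $\theta$ and stays in $\overline B_r(x)$ during $[0,\theta]$. Its tails are maximal solutions, so (P1) gives
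\begin{equation}\label{eq:step}
\tau_j(x)>\theta,\qquad\tau_j(y(t))=\tau_j(x)-t\quad(0\leq t\leq\theta).
\end{equation}
The first inequality shows that $c_0=\inf_{\partial K}\tau_j$ is positive. This number is independent of $j$.

Starting at $z_j$, concatenate the arcs in \eqref{eq:step} for as long as their endpoints lie in $K$. Each arc lowers the positive function $\tau_j$ by $\theta$, so after finitely many arcs an endpoint lies outside $K$. The path thus crosses $\partial K$, and $\tau_j$ decreases along it. Hence $\tau_j(z_j)\geq c_0$ for every $j$, contradicting $\tau_j(z_j)\to0$. \qed

\medskip
For part (ii), we replace Lemma~\ref{lem:germ} by a polynomial version.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $q-1$ with $\nabla P(z)\neq0$. Then $f_\ell(x)=P(x)+\ell^{1-q}\|x-z\|^q$ belongs to $\mathcal P$ for all small $\ell>0$.
\end{lemma}
\begin{proof}
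Write
\[
p_\ell(v)=\frac{f_\ell(z+\ell v)-P(z)}{\ell}=\nabla P(z)^\top v+\|v\|^q+\ell\,r_\ell(v),
\]
where $r_\ell$ has degree at most $q-1$ and coefficients bounded as $\ell\to0$. The limit $p_0$ has exactly one stationary point. This point is nonzero, so $\nabla^2p_0\succ0$ on a small closed ball $B$ around it. For a fixed large $N$, the following hold uniformly for small $\ell$:
\begin{itemize}
\item $p_\ell$ is strongly convex on $B$;
\item $\|\nabla p_\ell\|$ is bounded away from zero on $\overline B_N(0)\setminus B$;
\item $\|\nabla p_\ell(v)\|\geq\|v\|^{q-1}$ and $p_\ell(v)-\min p_\ell\leq2\|v\|^q$ for $\|v\|\geq N$.
\end{itemize}
The minimizer of the coercive function $p_\ell$ thus lies in $B$, where strong convexity gives the PL inequality. The gap $p_\ell-\min p_\ell$ is uniformly bounded on $\overline B_N(0)$, and $1-1/q\geq1/2$. Combining the three regions, we get
\[
\|\nabla p_\ell\|\geq\mu_1(p_\ell-\min p_\ell)^{1-1/q}\quad\text{on }\R^n,
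\]
with $\mu_1>0$ independent of $\ell$. Therefore $f_\ell$ satisfies the same inequality with constant $\mu_1\ell^{-(1-1/q)}$, which exceeds $\mu$ for small $\ell$.
\end{proof}

\paragraph{Proof of (ii).}
Suppose that $\Theta$ exists. Take $d=q$ and $\lambda=(\mu/q)^q$, so that $Q_0\in\mathcal P$, and form the sequence $G_j$. Define the continuous function
\[
\tau_j(x)=\Theta\big(x,G_j(x),\dots,D^{q-2}G_j(x)\big).
\]
By Lemma~\ref{lem:poly}, at each point the derivatives of $G_j$ of orders $0$ through $q-1$ are those of a member of $\mathcal P$. Hence $\tau_j>0$. By \eqref{eq:Gj}, $\min_{\partial K}\tau_j$ is a positive number independent of $j$, while $\tau_j(z_j)\to0$. For large $j$, the function $\tau_j$ therefore attains its minimum over $K$ at an interior point $z$.

Choose $f\in\mathcal P$ with the same derivatives as $G_j$ at $z$ of orders $0$ through $q-1$. Their derivatives of order at most $q-2$ differ by $O(\|x-z\|^2)$ at nearby points $x$. Since $\Theta$ is locally Lipschitz,
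\[
T_f(x)\geq\tau_j(x)-O(\|x-z\|^2)\geq T_f(z)-O(\|x-z\|^2).
\]
A maximal solution of $\dot x=F_f(x)$ from $z$ satisfies $\|x(t)-z\|=O(t)$ and $T_f(x(t))=T_f(z)-t$. These relations give $t\leq O(t^2)$ as $t\downarrow0$, a contradiction. \qed

\end{document}
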